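# Hierarchical Representations of Asymmetric Networks with Optimal Error Profiles

Claude

*Autonomous unpublished manuscript*

***Abstract*—Smith, Chowdhury and Mémoli showed that any $n$-point network $X$, symmetric or not, can be approximated by an ultranetwork with error at most $\log_2(2n)\,\mathrm{ult}(X)$. We construct an ultranetwork that keeps this guarantee and, simultaneously for every $k$, has $k$-th largest error at most $\max\{12,\log_2(n/\sqrt{k})\}\,\mathrm{ult}(X)$. In particular, its mean error is $O(\mathrm{ult}(X))$, regardless of the size of the network. The bound is optimal up to an additive constant, and single linkage does not attain it. The main step extends the scaling distortion theorem of Abraham, Bartal and Neiman to asymmetric distances.**

## I. Introduction

A hierarchical summary of a network is useful to the extent that the original weights can be read back from it. For directed data, the natural summaries are *ultranetworks*: weight matrices, possibly asymmetric, that obey the strong triangle inequality [1], [2]. The main theorem of [1] says that network single linkage hierarchical clustering (nSLHC) changes no weight by more than $\log_2(2n)\,\mathrm{ult}(X)$. Here $\mathrm{ult}(X)$ is the largest violation of the strong triangle inequality in the input.

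For the largest error, the logarithm cannot be removed. However, a network has $n^2$ weights, and this bound allows all of them to be reported equally badly. There are simple inputs on which nSLHC makes an error of nearly $\log_2 n\cdot\mathrm{ult}(X)$ on most pairs. It is therefore natural to ask how many large errors are really necessary.

We answer this question for arbitrary real square matrices. Our main result gives one ultranetwork whose largest error is at most $\lceil\log_2 n\rceil\,\mathrm{ult}(X)$ and whose $k$-th largest error is at most
$$\max\Big\{12,\ \log_2\frac{n}{\sqrt k}\Big\}\,\mathrm{ult}(X)\qquad\text{for all }1\le k\le n^2 .$$
Thus the fraction of pairs with error above $\lambda\,\mathrm{ult}(X)$ is $O(4^{-\lambda})$, independently of $n$. The construction has a parameter that trades typical error against extreme error. A lower bound shows that the entire tradeoff is optimal up to an additive constant.

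For symmetric data, estimates of this kind can be extracted from work on metric embeddings, as we explain in §II-A. Those arguments split the nodes into two clusters and give all crossing pairs one common weight. This cannot work for directed data, where the weights in one direction may be unrelated to those in the other. Our contribution is to remove the symmetry assumption at no cost in the rate. We do so by pruning a preorder instead of splitting clusters.

Complete proofs are given in the Appendix.

## II. Preliminaries

A *network* $(X,\omega_X)$ consists of a set $X$ of $n$ nodes and any function $\omega_X:X\times X\to\mathbb R$. Its *ultranetwork constant* [1] is
$$\mathrm{ult}(X):=\max_{x,y,z\in X}\big[\omega_X(x,z)-\max(\omega_X(x,y),\omega_X(y,z))\big]\ \ge 0 .$$
A function $u:X\times X\to\mathbb R$ is an *ultranetwork* on $X$ if
$$u(x,z)\le\max(u(x,y),u(y,z))\quad\text{for all }x,y,z\in X. \tag{1}$$
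Property (1) is preserved by adding a constant and by taking the pointwise maximum of two ultranetworks. The *error profile* of $u$ is the list
$$e_1(u)\ge e_2(u)\ge\dots\ge e_{n^2}(u)$$
of the numbers $|\omega_X(x,y)-u(x,y)|$. Thus $e_1(u)=\|\omega_X-u\|_{\ell^\infty(X\times X)}$.

A *chain* from $x$ to $y$ is a sequence $x=x_0,\dots,x_m=y$ with $m\ge1$ steps. Let $\omega_X^*(x,y)$ be the minimum of $\max_i\omega_X(x_{i-1},x_i)$ over such chains. Concatenating chains shows that $\omega_X^*$ is an ultranetwork. An optimal chain needs at most $n$ steps, and halving it repeatedly, as in [1], gives
$$0\le\omega_X-\omega_X^*\le\lceil\log_2n\rceil\,\mathrm{ult}(X)\le\log_2(2n)\,\mathrm{ult}(X). \tag{2}$$

The function $\omega_X^*$ is the nSLHC output whenever each diagonal entry is smallest in its row and column. In general, nSLHC first raises $\omega_X(x,y)$ to $\max(\omega_X(x,x),\omega_X(x,y),\omega_X(y,y))$, and the bound of [1] should then be read for the raised weights. Raising does not increase $\mathrm{ult}(X)$, so our results apply under either convention.

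A *quasimetric* is a function $d$ on $X\times X$ that is zero on the diagonal, positive elsewhere, and satisfies the triangle inequality. It need not be symmetric.

A *preorder* is a reflexive and transitive relation $P\subseteq X\times X$. We write $x\preceq y$ for $(x,y)\in P$, and set ${\uparrow}x=\{y:x\preceq y\}$ and ${\downarrow}y=\{x:x\preceq y\}$. A set $A$ is a *down-set* if ${\downarrow}y\subseteq A$ for all $y\in A$. It is *convex* if $x\preceq y\preceq z$ and $x,z\in A$ imply $y\in A$.

Throughout, $\mu$ is a probability measure giving positive mass to every node, and $\mu^2:=\mu\otimes\mu$.

### A. Known error bounds

The argument behind (2) goes back to Gromov's tree approximation lemma [3]. For metric spaces, the factor can be taken to be $\lceil\log_2(n-1)\rceil$ (see [4]), and bounds involving the doubling dimension appear in [5]. Mean error has been bounded in terms of *averaged* violations by Chatterjee and Sloman [6], Yim and Gilbert [4], and Yim [7]. All of these papers concern symmetric data.

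Two results are especially close to ours. Abraham, Bartal and Neiman [8] proved that every finite metric is dominated by an ultrametric that, for every $\varepsilon$, stretches all but an $\varepsilon$ fraction of the pairs by $O(1/\sqrt\varepsilon)$. Together with Frink's lemma [9], this yields the symmetric, uniformly weighted case of our tail bound. Yim [7] bounds the mean error of a symmetric similarity by a constant times its largest violation, by exponentiating and then embedding into an ultrametric. His constant, $5/2$ for Gromov products, is smaller than ours. We use the same exponentiation, and claim no new upper bound for symmetric networks.

For quasimetrics, Mémoli, Sidiropoulos and Sridhar [10] construct random embeddings into asymmetric ultrametrics, with distortion depending on $n$ and on treewidth. We know of no earlier bound on the mean error of a general network that depends on $\mathrm{ult}(X)$ alone.

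## III. The Pruning Method

Write $\delta=\mathrm{ult}(X)$. If $\delta=0$, the method returns $\omega_X$, so suppose that $\delta>0$. Put $\rho:=2^{\omega_X/\delta}$. Define $d_X(x,x):=0$, and for $x\ne y$ let $d_X(x,y)$ be the minimum of $\sum_i\rho(x_{i-1},x_i)$ over chains from $x$ to $y$. Frink's argument [9] does not need symmetry, and it gives:

**Proposition 1.** *The function $d_X$ is a quasimetric, and $\rho/4\le d_X\le\rho$ off the diagonal.*

### A. Pruning a preorder

We build the hierarchy from the top. Starting from the full relation $X\times X$, we repeatedly delete a set of pairs so that the remainder is still transitive. The deleted pairs receive as their weight the largest distance present before the deletion. The task is to arrange that few of them are much shorter than this.

**Proposition 2.** *Let $d$ be a quasimetric on $X$, let $P$ be a preorder other than the diagonal, and let $\Delta=\max_Pd$. There is a preorder $P'\subsetneq P$ such that, for all $\eta>0$,*
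$$\mu^2\{(x,y)\in P\setminus P':d(x,y)\le\eta\Delta\}\le2^{18}\eta^2\,\mu^2(P\setminus P').$$

Iterating gives an asymmetric version of the theorem of [8].

**Theorem 3.** *For every quasimetric $d$ on $X$ there is an ultranetwork $v\ge d$, zero on the diagonal, such that for all $\eta>0$,*
$$\mu^2\{(x,y):x\ne y,\ d(x,y)\le\eta\,v(x,y)\}<2^{18}\eta^2 .$$

Apply Theorem 3 to $d_X$. Set $\hat u(x,y):=\delta\log_2(8v(x,y))$ for $x\neq y$, and $\hat u(x,x):=\omega_X(x,x)$. The output of the *pruning method* with parameter $\sigma\ge0$ is
$$u_\sigma:=\max(\omega_X^*,\ \hat u-\sigma\delta).$$

### B. Error profiles and error bounds

Our main result is the following.

**Theorem 4.** *For every $n$-point network $(X,\omega_X)$, every $\mu$ and every $\sigma\ge0$, the function $u_\sigma$ is an ultranetwork, and*
$$\omega_X-u_\sigma\le\min\{\sigma,\lceil\log_2n\rceil\}\,\mathrm{ult}(X)\quad\text{on }X\times X, \tag{3}$$
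$$\mu^2\{u_\sigma-\omega_X>\lambda\,\mathrm{ult}(X)\}<4^{12-\sigma-\lambda}\quad\text{for all }\lambda\ge0. \tag{4}$$
*If $\mu$ is uniform, then for all $1\le k\le n^2$,*
$$e_k(u_\sigma)\le\max\Big\{\sigma,\ \log_2\frac n{\sqrt k}+12-\sigma\Big\}\,\mathrm{ult}(X), \tag{5}$$
*and $\|\omega_X-u_{12}\|_{\ell^\infty(X\times X)}\le\lceil\log_2n\rceil\,\mathrm{ult}(X)$.*

The choice $\sigma=12$ gives the statement in the Introduction. We have not optimized the number $12$.

**Corollary 5.** *For $\sigma\ge6$ and all $1\le p<\infty$,*
$$\|\omega_X-u_\sigma\|_{L^p(\mu^2)}\le(\sigma+p)\,\mathrm{ult}(X).$$
*In particular, $u_6$ has mean error at most $7\,\mathrm{ult}(X)$.*

These estimates are tight, already for metric spaces.

**Theorem 6.** *For each $n\ge8$ there is an $n$-point metric space $X_n$ with $\mathrm{ult}(X_n)=1$ on which every ultranetwork $u$ satisfies*
$$e_k(u)+e_{k'}(u)\ge\log_2\frac n{\sqrt k}-5\qquad(1\le k\le n^2,\ 1\le k'\le n^2/32). \tag{6}$$
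*For uniform $\mu$, the $L^p(\mu^2)$ error of $u$ is at least $\frac18(\min\{p,\log_2n\}-6)$.*

To compare the two theorems, take any ultranetwork $u$ on $X_n$, and put $K=\lfloor n^2/32\rfloor$ and $\sigma=e_K(u)$. Then (6) gives
$$e_k(u)\ge\max\Big\{\sigma,\ \log_2\frac n{\sqrt k}-5-\sigma\Big\}\qquad\text{for all }k\le K.$$
This is within $17$ of (5), with the same $\sigma$ for every $k\le K$.

*Sketch of proof of Theorem 4.* The work lies in Proposition 2. Take a longest pair $s\preceq t$, and assign to each node between $s$ and $t$ the height $d(s,\cdot)/\Delta$. We cut at a height that varies from node to node. First, a nested sequence of extremal down-sets assigns each node a dyadic range of heights. Extremality ensures that the related pairs inside a range are few compared with the pairs that will certainly be deleted. Next, within each range, we spread the thresholds along the preorder and shift them by a well chosen constant. Spreading and shifting each contribute a factor $\eta$. □

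Some ingredients have precedents. The top-down accounting, and the choice of a cut that is good at all scales, come from [8]. Paying for a cut with the reachable pairs it destroys is a device from work on directed multicuts [11], [12]. The use of extremal sets was suggested by Petridis's proof of Plünnecke's inequality [13].

## IV. Treegrams and Related Methods

Symmetric ultranetworks can be drawn without loss as *treegrams* [1]. For a function $f$ on $X\times X$, write $\tilde f(x,y)=\max(f(x,y),f(y,x))$. Then $\tilde u_\sigma$ is a symmetric ultranetwork, and
$$|\tilde\omega_X-\tilde u_\sigma|(x,y)\le\max\big(|\omega_X-u_\sigma|(x,y),\ |\omega_X-u_\sigma|(y,x)\big).$$
Hence the treegram of $\tilde u_\sigma$ differs from $\tilde\omega_X$ by more than $e_k(u_\sigma)$ on at most $2(k-1)$ ordered pairs. One output thus represents both the directed network and its symmetrization.

The pruning method uses polynomially many operations on real numbers. There are at most $n^2$ rounds. Each round finds $O(n)$ down-sets of maximum weight, each by a minimum cut computation [14], and selects $O(n)$ numbers outside explicit unions of $O(n^2)$ intervals. We make no claim that the method shares the stability of nSLHC under perturbation of the weights.

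## V. An Application to a Relay Network

**Scenario:** Stations $0,\dots,n-1$ lie along a one-way channel, where $n\ge4$ is a power of two. Let $\omega_X(i,i)=0$. For $i<j$, let $\omega_X(i,j)=\log_2(2(j-i))$ and $\omega_X(j,i)=B$, where $B\ge\log_2(2n)$ may be very large. Then $\mathrm{ult}(X)=1$.

**Goal:** To find a hierarchy that reports most weights accurately.

**Results:** A symmetric representation errs by at least $\frac12(B-\log_2(2n))$ on one direction of every pair of distinct stations. The nSLHC output gives all forward pairs weight $1$, so its mean error is $\frac12\log_2n-O(1)$. By Corollary 5, the mean error of $u_6$ is at most $7$ for all $n$ and $B$.

Here the rate in (4) can also be seen by hand. Keep the backward and diagonal weights. Give $i<j$ the weight $\log_2(2D)$, where $D$ is the size of the smallest dyadic block containing both. This is an ultranetwork with error $\log_2(D/(j-i))$. Among the $D^2/4$ forward pairs that cross the middle of a block, at most $4^{-\lambda}D^2$ have error above $\lambda$.

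## VI. Appendix

**Proposition 1.** *The function $d_X$ is a quasimetric, and $\rho/4\le d_X\le\rho$ off the diagonal.*

*Proof.* Only the lower bound needs an argument. The definition of $\delta$ gives $\rho(x,z)\le2\max(\rho(x,y),\rho(y,z))$. Take a chain with $m\ge2$ steps, and write $\rho_i=\rho(x_{i-1},x_i)$ and $R=\rho(x_0,x_m)$. It suffices to show that
$$R\le2\sum_{i=1}^{m-1}(\rho_i+\rho_{i+1}).$$
We use induction on $m$. The claim is clear if $R\le2\rho_1$ or $R\le2\rho_m$, which covers $m=2$.

Otherwise, the inequality $R\le2\rho(x_j,x_m)$ holds for $j=1$ and fails for $j=m-1$. Choose $1\le j\le m-2$ such that it holds for $j$ and fails for $j+1$. The failure forces $R\le2\rho(x_0,x_{j+1})$, so
$$R\le\rho(x_0,x_{j+1})+\rho(x_j,x_m).$$
Both subchains have between $2$ and $m-1$ steps. Their inductive bounds add up to the claim. □

The proof of Proposition 2 uses three lemmas. The first is the classical Hardy–Littlewood maximal inequality on the line.

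**Lemma 7.** *Let $\nu$ be a finite measure on $\mathbb R$ and let $\tau>0$. The set of $c$ such that $\nu([c-\eta,c+\eta])>\tau\eta$ for some $\eta>0$ has Lebesgue measure at most $4\nu(\mathbb R)/\tau$.*

*Proof.* The set is open. Any compact subset is covered by finitely many open intervals $J$ with $|J|<2\nu(J)/\tau$. In a minimal subcover no point lies in three intervals, so the total length is at most $4\nu(\mathbb R)/\tau$. □

The next lemma finds a cut with few short pairs, compared with *all* related pairs. In Lemmas 8 and 9, the positive weights $\mu$ need not sum to one.

**Lemma 8.** *Let $P$ be a preorder on a finite set $W$, let $h:W\to\mathbb R$, and let $J$ be a closed interval of length $|J|>0$. There is a function $r:W\to J$ such that, for all $\eta>0$,*
$$\mu^2\{(x,y)\in P:\ h(x)<r(x),\ h(y)\ge r(y),\ h(y)-h(x)\le\eta\}\le2^{11}\frac{\eta^2}{|J|^2}\,\mu^2(P).$$

*Proof.* We may assume that $W\neq\varnothing$ and, after an affine change of variable, that $J=[0,2]$.

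*Step 1: windows.* The *class* of $x$ is ${\uparrow}x\cap{\downarrow}x$. Let $m(x)$ be its mass, and put
$$a(x)=\mu({\downarrow}x)-m(x),\qquad b(x)=\mu({\uparrow}x)-m(x),\qquad N=a+m+b.$$
The *window* of $x$ is the interval $[\alpha(x),\beta(x)]\subseteq[0,1]$, where $\alpha=a/N$ and $\beta=(a+m)/N$. Let $w=m/N$ be its length and $q$ its midpoint. All these functions are constant on classes.

If $x\preceq y$ lie in different classes, then $a(y)\ge a(x)+m(x)$ and $m(y)+b(y)\le b(x)$. Therefore
$$\beta(x)\le\alpha(y). \tag{7}$$

We claim that, for every $x$ and every $\theta>0$,
$$\mu\{y\in{\uparrow}x:\ \beta(y)\ge\tfrac12,\ \beta(y)-\alpha(x)\le\theta\}\le2\theta N(x). \tag{8}$$
Call this set $Y$. If it is nonempty, choose $y\in Y$ with $\beta(y)$ largest. By (7), no member of $Y$ is strictly above $y$, so $\mu(Y)+b(y)\le N(x)-a(x)$. We also have
$$\beta(y)b(y)=(1-\beta(y))(a(y)+m(y))\ge(1-\beta(y))\,a(x).$$
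Combining these inequalities gives
$$\beta(y)\mu(Y)\le\beta(y)N(x)-a(x)=N(x)(\beta(y)-\alpha(x))\le\theta N(x),$$
which proves (8).

Reversing the preorder replaces $[\alpha,\beta]$ by $[1-\beta,1-\alpha]$. Hence, for every $y$,
$$\mu\{x\in{\downarrow}y:\ \alpha(x)\le\tfrac12,\ \beta(y)-\alpha(x)\le\theta\}\le2\theta N(y). \tag{9}$$

*Step 2: thresholds.* Let $f=h-q$. Let $\nu$ be the measure on $\mathbb R$ to which each $x$ contributes mass $\mu(x)N(x)$ at $f(x)$. Its total mass $M$ satisfies $0<M\le2\mu^2(P)$. For a class $C$ and $c\in\mathbb R$, put
$$C_c=\{x\in C:|f(x)-c|\le w(C)/2\},\qquad G(c)=\sum_C\frac{N(C)\,\mu(C_c)}{w(C)} .$$
Then $\int_{\mathbb R}G=M$, so $\{G>4M\}$ has measure at most $1/4$. Lemma 7 with $\tau=6M$ excludes a set of measure at most $2/3$. We can therefore fix $c\in[0,1]$ with
$$G(c)\le4M,\qquad\nu([c-\eta,c+\eta])\le6M\eta\quad\text{for all }\eta>0. \tag{10}$$

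For each class $C$, choose $\xi_C$ with $|\xi_C-c|\le w(C)/4$ and
$$\mu\{x\in C_c:|f(x)-\xi_C|\le\eta\}\le10\eta\,\frac{\mu(C_c)}{w(C)}\quad\text{for all }\eta>0. \tag{11}$$
If $C_c$ is empty, take $\xi_C=c$. Otherwise, Lemma 7 excludes measure at most $2w(C)/5$ from an interval of length $w(C)/2$, so a choice exists.

Define $r(x)=q(x)+\xi_C$ for $x\in C$. Then
$$|r(x)-c-q(x)|\le w(x)/4, \tag{12}$$
and in particular $r(x)\in[0,2]$.

*Step 3: counting.* Fix $\eta>0$. We divide the pairs $(x,y)$ counted in the lemma into three types.

(i) *The nodes lie in different classes.* By (7), $q(y)-q(x)\ge\frac12(w(x)+w(y))$. Together with (12), this gives
$$\begin{aligned}\eta\ge r(y)-r(x)&\ge q(y)-q(x)-\tfrac14(w(x)+w(y))\\&\ge\tfrac14\big[q(y)-q(x)+\tfrac12(w(x)+w(y))\big]=\tfrac14(\beta(y)-\alpha(x)).\end{aligned}$$
Thus $w(x)+w(y)\le\beta(y)-\alpha(x)\le4\eta$. The same two facts give $r(y)\ge c+q(x)$ and $r(x)\le c+q(y)$. Consequently
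$$-\eta\le h(x)-r(y)\le f(x)-c\le w(x)/4\le\eta,$$
$$-\eta\le-w(y)/4\le f(y)-c\le h(y)-r(x)\le\eta .$$
Since $\alpha(x)\le\beta(y)$, we have $\beta(y)\ge\frac12$ or $\alpha(x)\le\frac12$. Apply (8) in the first case and (9) in the second, with $\theta=4\eta$. By (10), pairs of this type have total mass at most
$$2\cdot8\eta\cdot\nu([c-\eta,c+\eta])\le96M\eta^2 .$$

In the remaining cases $x$ and $y$ lie in one class $C$, and then
$$f(x)<\xi_C\le f(y)\le f(x)+\eta .$$

(ii) *The class has $w(C)\le4\eta$.* Here $|f(x)-c|\le2\eta$ and $\mu(C)=w(C)N(x)\le4\eta N(x)$. The total mass is at most
$$4\eta\,\nu([c-2\eta,c+2\eta])\le48M\eta^2.$$

(iii) *The class has $w(C)>4\eta$.* Now $x$ and $y$ both belong to the set in (11), on opposite sides of $\xi_C$. Two disjoint parts of a set of mass $z$ have product of masses at most $z^2/4$. Since $\mu(C_c)\le w(C)N(C)$, the class contributes at most
$$25\eta^2\frac{\mu(C_c)^2}{w(C)^2}\le25\eta^2\frac{N(C)\mu(C_c)}{w(C)} .$$
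The sum over classes is at most $25\eta^2G(c)\le100M\eta^2$.

The three types have total mass at most $244M\eta^2\le488\eta^2\mu^2(P)\le2^{11}(\eta/2)^2\mu^2(P)$. □

We now strengthen the comparison, so that it involves only the pairs that are actually cut.

**Lemma 9.** *Let $P$ be a preorder on a finite set $I$, with elements $s,t$ such that $s\preceq x\preceq t$ for all $x\in I$. Let $h:I\to[0,1]$ satisfy $h(s)=0$ and $h(t)=1$. There are disjoint sets $S,T\subseteq I$ such that $S\cup T$ is convex, $E:=P\cap(S\times T)$ is nonempty, and for all $\eta>0$,*
$$\mu^2\{(x,y)\in E:h(y)-h(x)\le\eta\}\le2^{18}\eta^2\mu^2(E).$$

*Proof.* The statement is unchanged if we reverse $P$, replace $h$ by $1-h$, and exchange $s$ with $t$ and $S$ with $T$. We may therefore assume that $\mu\{h\ge\frac12\}\ge\mu\{h<\frac12\}$. Put
$$H_0=\{h\ge\tfrac12\},\qquad L_i=\{h<2^{-i}\},\qquad H_i=L_i\setminus L_{i+1}\qquad(i\ge1).$$

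*Step 1: extremal down-sets.* Let $A_1$ maximize
$$\mu(A\cap H_0)-\mu(A\cap L_1)$$
over all down-sets $A$. Since $A=I$ scores at least as much as $A=\varnothing$, we can take $A_1$ nonempty. For $i\ge1$, let $A_{i+1}$ maximize
$$\mu(A\cap H_i)-3\mu(A\cap L_{i+1})$$
over all down-sets $A\subseteq A_i$.

Every nonempty down-set contains $s$, which lies in every $L_i$. As $H_i$ is empty for large $i$, the sets $A_i$ are eventually empty. Hence the sets $K_i=A_i\setminus A_{i+1}$ partition $A_1$. Define
$$F=A_1\cap H_0,\qquad W_i=K_i\cap H_i,\qquad V_i=K_i\cap L_{i+1},\qquad g(x)=\mu(F\cap{\uparrow}x).$$

Fix $x\in I$ and let $U={\uparrow}x$. Comparing $A_1$ with the down-set $A_1\setminus U$ gives $\mu(U\cap A_1\cap L_1)\le g(x)$. Comparing $A_{i+1}$ with $A_{i+1}\setminus U$ gives
$$3\mu(U\cap A_{i+1}\cap L_{i+1})\le\mu(U\cap A_{i+1}\cap H_i).$$
Since $L_i=H_i\sqcup L_{i+1}$ and $A_{i+1}\subseteq A_i$, it follows that $4\mu(U\cap A_{i+1}\cap L_{i+1})\le\mu(U\cap A_i\cap L_i)$. By induction,
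$$\mu({\uparrow}x\cap A_i\cap L_i)\le4^{1-i}g(x)\qquad(i\ge1). \tag{13}$$

Next fix $y\in F$. Comparing $A_{i+1}$ with the down-set $A_{i+1}\cup(A_i\cap{\downarrow}y)$ gives $\mu(W_i\cap{\downarrow}y)\le3\mu(V_i\cap{\downarrow}y)$. Multiplying by $\mu(y)$ and summing over $F$, we obtain
$$\sum_{x\in W_i}\mu(x)g(x)\le3\sum_{x\in V_i}\mu(x)g(x).$$
Because $W_i\subseteq A_i\cap L_i$, this and (13) imply
$$\mu^2(P\cap(W_i\times W_i))\le12\cdot4^{-i}\sum_{x\in V_i}\mu(x)g(x). \tag{14}$$

*Step 2: the cut.* Apply Lemma 8 to each $W_i$, with the interval $J_i=[\frac9{16}2^{-i},\frac78 2^{-i}]$ of length $\frac5{16}2^{-i}$. Let $r_i$ be the resulting function, and put
$$S=\bigcup_{i\ge1}\big(V_i\cup\{x\in W_i:h(x)<r_i(x)\}\big),\qquad T=A_1\setminus S .$$
The union $S\cup T=A_1$ is a down-set, so it is convex. By construction,
$$h<\tfrac78 2^{-i}\ \text{ on }S\cap K_i,\qquad h\ge\tfrac9{16}2^{-i}\ \text{ on }T\cap W_i. \tag{15}$$
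In particular $F\subseteq T$, and so
$$Q:=\sum_{x\in S}\mu(x)g(x)\le\mu^2(E).$$
The node $s$ belongs to some $V_i$, and (13) with $i=1$ gives $g(s)\ge\mu(s)>0$. Hence $Q>0$ and $E$ is nonempty.

*Step 3: counting.* We may assume that $\eta<1/16$, since otherwise the bound is trivial. Consider the pairs $(x,y)\in E$ with $h(y)-h(x)\le\eta$.

The sets $V_i$ are disjoint subsets of $S$. By Lemma 8 and (14), the pairs with both nodes in the same $W_i$ therefore have total mass at most
$$\sum_{i\ge1}2^{11}\Big(\frac{16}5\Big)^24^i\eta^2\cdot12\cdot4^{-i}\sum_{x\in V_i}\mu(x)g(x)\le252000\,\eta^2Q .$$

Take any other such pair, with $x\in K_i$ and $y\in K_j$. Since $A_j$ is a down-set, we have $j\le i$. Since $y\notin V_j$, we have $y\in H_l$ for some $0\le l\le j$. We claim that
$$h(y)-h(x)\ge2^{-l-4}.$$

- If $l<i$, then (15) gives $h(x)<\frac78 2^{-l-1}$, while $h(y)\ge2^{-l-1}$.
- If $l=i$, then $j=i$ and $y\in W_i$. Thus $x\notin W_i$, which forces $x\in V_i$. So $h(x)<\frac12 2^{-l}$, while (15) gives $h(y)\ge\frac9{16}2^{-l}$.

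The claim holds in both cases, and it implies $2^{-l}\le16\eta$.

Let $l_0\ge1$ be the least integer with $2^{-l_0}\le16\eta$. Then $l_0\le l\le j$, so $y\in{\uparrow}x\cap A_{l_0}\cap L_{l_0}$. By (13), these pairs have total mass at most $4^{1-l_0}Q\le1024\,\eta^2Q$. Finally, $252000+1024<2^{18}$. □

**Proposition 2.** *Let $d$ be a quasimetric on $X$, let $P$ be a preorder other than the diagonal, and let $\Delta=\max_Pd$. There is a preorder $P'\subsetneq P$ such that, for all $\eta>0$,*
$$\mu^2\{(x,y)\in P\setminus P':d(x,y)\le\eta\Delta\}\le2^{18}\eta^2\,\mu^2(P\setminus P').$$

*Proof.* Choose $(s,t)\in P$ with $d(s,t)=\Delta>0$. Let $I={\uparrow}s\cap{\downarrow}t$ and $h=d(s,\cdot)/\Delta$. By the definition of $\Delta$, the function $h$ maps $I$ into $[0,1]$. Take $S,T,E$ from Lemma 9, and set $P'=P\setminus E$. The triangle inequality gives $h(y)-h(x)\le d(x,y)/\Delta$, so the estimate follows from that lemma.

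The relation $P'$ is reflexive because $S\cap T=\varnothing$. To check transitivity, suppose that $x\preceq y\preceq z$ and $(x,z)\in E$. Then $y\in I$, and convexity gives $y\in S\cup T$. If $y\in T$ then $(x,y)\in E$, and if $y\in S$ then $(y,z)\in E$. So $(x,y)$ and $(y,z)$ cannot both lie in $P'$. □

**Theorem 3.** *For every quasimetric $d$ on $X$ there is an ultranetwork $v\ge d$, zero on the diagonal, with $\mu^2\{x\ne y,\ d\le\eta v\}<2^{18}\eta^2$ for all $\eta>0$.*

*Proof.* Apply Proposition 2 repeatedly to obtain preorders
$$X\times X=P_0\supsetneq P_1\supsetneq\dots\supsetneq P_R,$$
where $P_R$ is the diagonal. The numbers $\Delta_j=\max_{P_j}d$ are nonincreasing. Set $v=\Delta_j$ on $P_j\setminus P_{j+1}$ and $v=0$ on the diagonal. Clearly $v\ge d$.

If $(x,z)\in P_j\setminus P_{j+1}$ and $y\in X$, then one of $(x,y)$ and $(y,z)$ lies outside the transitive relation $P_{j+1}$. That pair has $v\ge\Delta_j$, which proves (1). Summing the estimates of Proposition 2 over $j$ gives the bound $2^{18}\eta^2\mu^2\{x\neq y\}$, and $\mu^2\{x\ne y\}<1$. □

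**Theorem 4.** *The function $u_\sigma$ is an ultranetwork satisfying (3) and (4). For uniform $\mu$ it satisfies (5), and $e_1(u_{12})\le\lceil\log_2n\rceil\,\mathrm{ult}(X)$.*

*Proof.* The case $\delta=0$ is trivial, so let $\delta>0$. Off the diagonal we have $8v\ge8d_X\ge2\rho$, that is, $\hat u\ge\omega_X+\delta$.

We first check (1) for $\hat u$. For three distinct nodes it is inherited from $v$. It is trivial when $y=x$ or $y=z$. When $x=z\ne y$,
$$\hat u(x,x)=\omega_X(x,x)\le\max(\omega_X(x,y),\omega_X(y,x))+\delta\le\max(\hat u(x,y),\hat u(y,x)).$$
Thus $\hat u$ is an ultranetwork, and so is $u_\sigma$. Inequality (3) follows from $\hat u\ge\omega_X$ and (2).

Suppose that $u_\sigma-\omega_X>\lambda\delta$ at $(x,y)$, where $\lambda\ge0$. Since $\omega_X^*\le\omega_X$, we have $\hat u-\omega_X>(\sigma+\lambda)\delta$ there. Hence $x\ne y$ and
$$d_X(x,y)\le\rho(x,y)<2^{3-\sigma-\lambda}v(x,y).$$
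Theorem 3 with $\eta=2^{3-\sigma-\lambda}$ now gives (4).

For uniform $\mu$, take $\lambda=\max\{0,\log_2(n/\sqrt k)+12-\sigma\}$. By (4), fewer than $k$ pairs satisfy $u_\sigma-\omega_X>\lambda\delta$. Together with (3), this gives
$$e_k(u_\sigma)\le\max\big\{\min\{\sigma,\lceil\log_2n\rceil\},\ \lambda\big\}\,\delta .$$
This implies (5). Taking $k=1$ and $\sigma=12$ gives the last assertion. □

**Corollary 5.** *For $\sigma\ge6$ and $1\le p<\infty$, we have $\|\omega_X-u_\sigma\|_{L^p(\mu^2)}\le(\sigma+p)\,\mathrm{ult}(X)$.*

*Proof.* Assume $\delta>0$, and let $Z=\max\{0,|\omega_X-u_\sigma|/\delta-\sigma\}$. By (3) and (4), $\mu^2\{Z>z\}\le4^{12-2\sigma-z}\le e^{-z}$ for all $z\ge0$. Hence $\|Z\|_p^p\le\Gamma(p+1)\le p^p$. The result follows from $|\omega_X-u_\sigma|\le(\sigma+Z)\delta$. □

**An example to show tightness.** We use a logarithmic version of the snowflaked path of [1]. Let $X_n=\{1,\dots,n\}$, with $\omega(i,i)=0$ and $\omega(i,j)=\log_2(2|i-j|)$ for $i\ne j$. We have $|i-l|\le2\max(|i-j|,|j-l|)$, with equality for three consecutive integers, so $\mathrm{ult}(X_n)=1$. Since every nonzero weight is at least $1$, it follows that $\omega$ is a metric.

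On this space nSLHC returns $1$ for all distinct pairs, and its error is $\log_2|i-j|$. For $n\ge8$, this is at least $\log_2n-2$ on at least half of all pairs. So Theorem 4 fails for nSLHC, whatever constant replaces $12$.

**Theorem 6.** *For $n\ge8$, every ultranetwork $u$ on $X_n$ satisfies (6). For uniform $\mu$, its $L^p(\mu^2)$ error is at least $\frac18(\min\{p,\log_2n\}-6)$.*

*Proof of tightness.* Inequality (6) is trivial unless $n\ge32\sqrt k$, which we now assume. Put $m=\lceil\sqrt{2k}\rceil\le2\sqrt k$ and $b=\lfloor n/(3m)\rfloor$. Then $bm>n/3-m>n/4$.

For $1\le i\le3b$, choose $z_i$ uniformly in $\{(i-1)m+1,\dots,im\}$. Choose $i_0$ uniformly in $\{1,\dots,b\}$ and $i_1$ uniformly in $\{2b+1,\dots,3b\}$. All choices are independent.

A given pair occurs among the steps $(z_i,z_{i+1})$ with probability at most $1/m^2\le1/(2k)$. Fewer than $k$ pairs have error above $e_k(u)$, so the probability that some step has such an error is less than $1/2$.

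The pair $(z_{i_0},z_{i_1})$ is uniform on a set of $(bm)^2>2k'$ pairs. Its error therefore exceeds $e_{k'}(u)$ with probability less than $1/2$.

Fix an outcome in which neither event occurs. We have $z_{i_1}-z_{i_0}>n/4$ and $z_{i+1}-z_i<4\sqrt k$, so (1) gives
$$\log_2(n/2)-e_{k'}(u)\le u(z_{i_0},z_{i_1})\le\max_iu(z_i,z_{i+1})\le\log_2(8\sqrt k)+e_k(u).$$
This implies (6).

For the last assertion, let $q=\min\{p,\log_2n\}$. We may assume that $q>6$. Take $k=k'=\lceil4^{-q}n^2\rceil\le2\cdot4^{-q}n^2\le n^2/32$. Then (6) gives $2e_k(u)\ge q-6$. The $L^p(\mu^2)$ error is at least $(k/n^2)^{1/p}e_k(u)\ge e_k(u)/4$, which completes the proof. □
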